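# ADAPTIVE CONTROL WITH FINITELY MANY NOISE STATISTICS: A CONVERSE TO CERTAINTY EQUIVALENCE FOR COSTS OF POWER GROWTH

Claude

*Autonomous unpublished manuscript*

We ask how much of the unknown density of $\xi_t$ must be learned in order to control $x_{t+1}=g(x_t)+Ba_t+\xi_t$ optimally under the discounted criterion. The system is controllable, its nonlinearity lies in the range of $B$, the cost has power growth and is convex in the action, and an invertibility condition holds. For costs $q(x)+r(a)$ we prove that finitely many parameters describe continuous optimal feedbacks on an open set of smooth light-tailed densities if and only if $g$ is affine and $q,r$ are quadratic. When the mean is known, they do so if and only if the deterministic value function is quadratic. In the remaining cases, stable and slowly adapting regulators with finitely many parameters fail to be asymptotically discount optimal for generic densities. In dimension one, if the value function is not quadratic and the optimal closed loops are continuous and contracting at infinity, the optimal feedback determines a generic density among all laws with an exponential moment.

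## 1. INTRODUCTION

Consider a Markov control process

$$x_{t+1}=g(x_t)+Ba_t+\xi_t,\qquad t=0,1,\ldots, \tag{1.1}$$

with discounted cost and i.i.d. disturbances $\xi_t$ of unknown density $\rho$. For processes of this and more general types, Gordienko and Minjárez-Sosa [10] constructed policies that are asymptotically optimal in the sense of Schäl [18]. Their policies estimate the whole density. They justify this by a contrast, stated without proof: a few moments suffice for linear systems with quadratic costs, whereas nonlinear processes need finer information.

The first half of this contrast is the certainty equivalence theorem of Simon [19] and Theil [20]. We prove a precise form of the second half. Assumption 3.1 below requires controllability, a nonlinearity in the range of $B$, power growth of the cost, convexity in the action, and an invertibility condition. Under it, and for positive smooth light-tailed densities, we obtain the following.

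1. Suppose the mean is known. If finitely many parameters describe continuous optimal feedbacks on some open set of densities, then the value function is quadratic. A single feedback is then optimal for all laws with that mean and finite variance (Theorem 5.2).
2. Suppose the mean is unknown and the cost is $q(x)+r(a)$. Then such a description exists only for linear-quadratic models (Theorem 5.3).
3. In the remaining cases, for a generic density, no stable and slowly adapting policy in a given Lipschitz-parametrized family of continuous feedbacks is asymptotically optimal (Theorem 5.5).
4. In the scalar case with a nonquadratic value function, assume that the optimal closed loops are continuous and contracting at infinity. Then the optimal feedback of a generic density is optimal for no other law with an exponential moment (Theorem 5.6).

The parameters need not be moments; any continuous functionals of $\rho$ are allowed. The state cost $q$ need not be convex or differentiable. Section 6 gives exceptional models which show that restrictions of this kind are needed.

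Earlier characterizations of certainty equivalence [3, 6, 21] concern the information available about the state. So does the theory of finite-dimensional information states [5]. In [11, 13], tractable models that are not linear-quadratic are built by prescribing a quadratic cost-to-go. Theorem 5.2 shows that in our class this is the only way to obtain finite-dimensionality. Transition laws are recovered in [17] from policies for many goals, and in [16] from action values. Theorem 5.6 uses only the feedback for one cost. The closest analogue is perhaps the Darmois–Koopman–Pitman theorem on sufficient statistics (see [14]). We know of no earlier result of that type for the dependence of an optimal feedback on the noise law.

The proofs study the support of the Fourier transform of the value function. They borrow two classical ideas: finite-dimensional translation invariant spaces consist of exponential polynomials [1], and semicontinuous set-valued maps are continuous at generic points [9]. Theorem 5.6 also uses an oscillation theorem of Eremenko and Novikov [7].

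Section 2 describes the model, and Section 3 contains the assumptions and their first consequences. Section 4 studies how the optimal solution varies with $\rho$. The main theorems are stated and proved in Section 5, and examples follow in Section 6. Standard facts on Fourier transforms are collected in the Appendix.

## 2. MARKOV CONTROL PROCESSES

In (1.1) the states and disturbances lie in $\mathbb R^k$ and the actions in $\mathbb R^m$. Put $G(x,a):=g(x)+Ba$. A policy chooses $a_t$ as a measurable function of the history $(x_0,a_0,\xi_0,\ldots,x_t)$. Given a one-stage cost $c$, a discount factor $\alpha\in(0,1)$ and a law $\mu$ of $\xi_t$, the value function is

$$V_\mu(x):=\inf_\pi E_x^\pi\sum_{t=0}^\infty\alpha^tc(x_t,a_t).$$

A *feedback* is a Borel map $f:\mathbb R^k\to\mathbb R^m$. It is *optimal for* $\mu$ if the policy $a_t=f(x_t)$ attains $V_\mu(x)$ for every $x$. The point mass $\delta_b$ corresponds to the deterministic problem with $\xi_t\equiv b$.

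For a measure or an integrable function $\sigma$ we write $(\sigma\star v)(y):=\int v(y+s)\,\sigma(ds)$. Set

$$U_\mu:=\alpha\,\mu\star V_\mu,\qquad \Phi_\mu(x,a):=c(x,a)+U_\mu(G(x,a))-V_\mu(x).$$

Following [10, 18], a policy is *asymptotically discount optimal* if $E_x^\pi\Phi_\mu(x_t,a_t)\to0$ for every $x$.

Let $\mathcal D$ be the set of strictly positive smooth densities for which all the seminorms

$$\sup_s e^{n|s|}|\partial^{\iota}\rho(s)|,\qquad n\in\mathbb N,\quad \iota\text{ a multi-index},$$

are finite, with the topology that they define. Let $\mathcal D_b$ consist of the members of $\mathcal D$ with mean $b$. Both sets are $G_\delta$ subsets of a Fréchet space, hence Baire spaces. A set is *residual* if its complement is a countable union of nowhere dense sets. "Generic" refers to such a set.

## 3. ASSUMPTIONS AND PRELIMINARY RESULTS

The letter $C$ denotes finite constants that may change from line to line.

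**Assumption 3.1.**

a) $B$ has rank $m\ge1$, and $g(x)=Ax+B\gamma(x)$. Here the pair $(A,B)$ is controllable, $\gamma$ is of class $C^1$, and $|\gamma(x)|\le C(1+|x|)$.

b) The cost $c$ is continuous, it is convex in $a$, and $\nabla_ac$ exists and is of class $C^1$. For some $p\ge1$,

$$C^{-1}(|x|^p+|a|)-C\le c(x,a)\le C(1+|x|^p+|a|^p).$$

c) The map $\Lambda(x,a):=(G(x,a),\nabla_ac(x,a))$ is a $C^1$-diffeomorphism of $\mathbb R^{k+m}$ onto itself.

**Remark 3.2.** Part a) covers all controllable linear systems with $B$ of full column rank. If $B$ is invertible, it covers every $C^1$ drift of linear growth. For $c=q(x)+r(a)$, part c) holds when $g$ is a diffeomorphism and the Hessian of $r$ is uniformly positive definite.

Assumption 3.1 is in force in Sections 3–5. By pole assignment [22], some $A+BK$ is nilpotent. Replacing $A$ by $A+BK$ and $\gamma(x)$ by $\gamma(x)-Kx$, we assume that $A^k=0$. Adding a constant to $c$, we also assume that

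$$c(x,a)\ge\kappa\,(W(x)+|a|),\qquad W(x):=1+|x|^p,\quad \kappa>0. \tag{3.1}$$

Let $\mathcal C_W$ be the space of continuous complex functions with $\|u\|_W:=\sup|u|/W<\infty$.

**Proposition 3.3.** Let $\mu$ have a finite $p$th moment.

a) $\kappa W\le V_\mu\le CW$, where $C$ depends on $\mu$ only through a bound for $\int W\,d\mu$. The function $v=V_\mu$ satisfies

$$v(x)=\min_a\{c(x,a)+\alpha(\mu\star v)(G(x,a))\}. \tag{3.2}$$

Optimal feedbacks exist. They are the feedbacks that attain this minimum at every $x$.

b) Any real solution $v\in\mathcal C_W$ of (3.2) that is bounded below equals $V_\mu$.

c) Suppose $V_\mu$ is a quadratic polynomial. Then $p=2$. For every law $\nu$ with finite variance and the same mean as $\mu$, the difference $V_\nu-V_\mu$ is constant. All these laws have the same unique optimal feedback, and it is continuous.

*Proof.* a) The feedback $-\gamma$ gives $x_{t+1}=Ax_t+\xi_t$ with $A^k=0$. This yields the upper bound, and (3.1) yields the lower bound. The other assertions hold for any nonnegative inf-compact cost and weakly continuous transition law [8].

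b) Iterate (3.2) along a measurable minimizer. Since $v$ is bounded below, we get $v\ge V_\mu$. Next iterate it, as an inequality, along an optimal feedback. By (3.1), $\alpha^nE|v(x_n)|\le C\alpha^nEc(x_n,a_n)\to0$, so $v\le V_\mu$.

c) By a), $p=2$ and the Hessian of $V_\mu$ is positive definite. The function $(\nu-\mu)\star V_\mu$ is a constant $d$. Thus $V_\mu+\alpha d/(1-\alpha)$ solves (3.2) for $\nu$, and b) applies. The expression to be minimized changes only by a constant. It is continuous, strictly convex in $a$, and at least $\kappa|a|$. Its minimizer is therefore unique and continuous. □

For $\rho\in\mathcal D$, the function $U=U_\rho$ is smooth, so $V=V_\rho$ is continuous by (3.2). Given an optimal feedback $f$, define

$$\phi(x):=G(x,f(x)),\qquad Pu:=\alpha\,\rho\star(u\circ\phi),\qquad \Gamma:=\sum_{n\ge0}P^n.$$

**Lemma 3.4.** There are constants $C$ and $\beta<1$, locally uniform in $\rho\in\mathcal D$, such that

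$$C^{-1}W\le U\le CW,\qquad W\circ\phi\le CW,\qquad P^nW^\lambda\le C\beta^nW^\lambda\quad(0\le\lambda\le1).$$

In particular, $\Gamma=(I-P)^{-1}$ on $\mathcal C_W$. Both $\Gamma$ and composition with $\phi$ preserve the growth order $O(1+|x|^j)$ for $0\le j\le p$.

*Proof.* The first bounds follow from Proposition 3.3 a) and the inequality $W(y\pm s)\le2^pW(y)W(s)$. By (3.1) and (3.2),

$$U\circ\phi\le V-\kappa W\le\beta V$$

for some $\beta\in[\alpha,1)$. Hence $W\circ\phi\le CW$ and $PU\le\beta U$. Jensen's inequality now gives $PU^\lambda\le\alpha^{1-\lambda}\beta^\lambda U^\lambda\le\beta U^\lambda$. □

**Lemma 3.5.** Suppose that $\rho\in\mathcal D$ has a continuous optimal feedback $f$. Then the minimizer in (3.2) is unique for each $x$, and $\phi$ is a homeomorphism of $\mathbb R^k$. The continuous matrix function

$$Q(x):=\nabla_a^2c(x,f(x))+B^\top\nabla^2U(\phi(x))B$$

is positive definite on an open dense set $X_0$.

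*Proof.* Define a $C^1$ map by $(\chi(y),h(y)):=\Lambda^{-1}(y,-B^\top\nabla U(y))$. If $a$ is a minimizer at $x$ and $y=G(x,a)$, the first-order condition says that $(x,a)=(\chi(y),h(y))$. In particular $\chi\circ\phi$ is the identity.

By invariance of domain, the range of $\phi$ is open. It is also closed, because it equals $\{y:\phi(\chi(y))=y\}$. So $\phi$ is a homeomorphism with inverse $\chi$, and every minimizer at $x$ equals $h(\phi(x))$.

The matrix $Q(x)$ is a Hessian at a minimum, so it is positive semidefinite. Suppose that $Q(x)z=0$ with $z\ne0$, and put $y=\phi(x)$. Then $D\Lambda(x,f(x))(0,z)=(Bz,-B^\top\nabla^2U(y)Bz)$, whence $D\chi(y)Bz=0$. Thus $x$ is a critical value of $\chi$. By Sard's theorem such points form a null set. □

## 4. DEPENDENCE ON THE DENSITY

We write $u_n\Rightarrow u$ if $u_n\to u$ locally uniformly and $\sup_n\|u_n\|_W<\infty$. This implies convergence as tempered distributions. It also implies that $\sigma\star u_n\to\sigma\star u$ locally uniformly with all derivatives, for every Schwartz function $\sigma$.

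If $\rho$ has a continuous optimal feedback, put

$$u_\sigma:=\alpha\,\Gamma(\sigma\star V),\qquad v_\sigma:=u_\sigma\circ\phi. \tag{4.1}$$

These are continuous linear maps from the Schwartz space into $\mathcal C_W$. The function $u_\sigma=\alpha\sigma\star V+Pu_\sigma$ is smooth.

**Proposition 4.1.** a) The maps $\rho\mapsto V_\rho$ and $\rho\mapsto U_\rho$ are continuous from $\mathcal D$ to $\mathcal C_W$. If $\rho$ has a continuous optimal feedback $f$, and $f_n$ is optimal for $\rho_n\to\rho$, then $f_n\to f$ locally uniformly.

b) Let $\rho$ have a continuous optimal feedback. Let $\rho_n=\rho+\varepsilon_n\sigma_n$, where $\varepsilon_n\downarrow0$ and $\sigma_n\to\sigma$ in a finite-dimensional space of real $C_c^\infty$ functions with zero integral. Denote the objects belonging to $\rho_n$ by the index $n$. Then

$$\frac{U_n-U}{\varepsilon_n}\Rightarrow u_\sigma,\qquad \frac{V_n-V}{\varepsilon_n}\Rightarrow v_\sigma, \tag{4.2}$$

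$$\frac{f_n(x)-f(x)}{\varepsilon_n}\to-Q(x)^{-1}B^\top\nabla u_\sigma(\phi(x)),\qquad x\in X_0. \tag{4.3}$$

*Proof.* Use the optimal action of each problem in the other one. This gives

$$(U_n-U)\circ\phi_n\le V_n-V\le(U_n-U)\circ\phi. \tag{4.4}$$

We also have

$$U_n-U=\alpha(\rho_n-\rho)\star V_n+\alpha\rho\star(V_n-V)=\alpha(\rho_n-\rho)\star V+\alpha\rho_n\star(V_n-V). \tag{4.5}$$

Insert (4.4) into (4.5) and iterate, using Lemma 3.4. The result is

$$\alpha\,\Gamma_n[(\rho_n-\rho)\star V]\le U_n-U\le\alpha\,\Gamma[(\rho_n-\rho)\star V_n]. \tag{4.6}$$

Thus $\|U_n-U\|_W+\|V_n-V\|_W\le C\int W|\rho_n-\rho|$. If $x_n\to x$, then $f_n(x_n)$ is bounded by (3.1), and its limit points are minimizers at $x$. Lemma 3.5 now gives a).

It follows that $w_n\Rightarrow w\in\mathcal C_W$ implies $P_nw_n\Rightarrow Pw$. By Lemma 3.4 it also implies $\Gamma_nw_n\Rightarrow\Gamma w$. Dividing (4.6) and (4.4) by $\varepsilon_n$, we obtain (4.2). By (4.5), the first limit in (4.2) holds locally uniformly with all derivatives. Finally, subtracting the first-order conditions gives

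$$(Q(x)+o(1))(f_n(x)-f(x))=-\varepsilon_n\big(B^\top\nabla u_\sigma(\phi(x))+o(1)\big),$$

which proves (4.3). □

Put $e_\omega(x):=e^{i\omega\cdot x}$ and $\tilde\sigma(\omega):=\int e_\omega\,d\sigma$. The *spectrum* $\operatorname{sp}v$ of $v\in\mathcal C_W$ is the support of its Fourier transform, normalized so that $\operatorname{sp}e_\omega=\{\omega\}$. Its properties are listed in Lemma A of the Appendix. We write $\Omega_\rho:=\operatorname{sp}V_\rho$. This closed set is symmetric, and it contains $0$ and $\operatorname{sp}U_\rho$.

Let $\Sigma$ be the space of complex Schwartz functions with $\int\sigma=0$ and $\int s\,\sigma(s)\,ds=0$. Let $\Sigma_c$ consist of its real, compactly supported members. The complex span of $\Sigma_c$ is dense in $\Sigma$. If $\rho\in\mathcal D_b$ and $\sigma\in\Sigma_c$, then $\rho+\varepsilon\sigma\in\mathcal D_b$ for small $\varepsilon$.

Call $\rho\in\mathcal D_b$ *regular* if each point outside $\Omega_\rho$ has a neighbourhood that misses $\Omega_{\rho'}$ for all $\rho'\in\mathcal D_b$ close to $\rho$. The regular densities form a residual set. Indeed, for each rational open ball $O$, the set $\{\rho:\Omega_\rho\cap O=\emptyset\}$ is closed by Lemma A b). Its boundary is nowhere dense, and a density lying on none of these boundaries is regular.

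**Proposition 4.2.** Let $\rho\in\mathcal D_b$ be regular and have a continuous optimal feedback. Suppose that $\Omega_\rho$ has no accumulation point. Let $\mathcal T$ be the space of bounded continuous functions with spectrum in $\Omega_\rho$. Then $\Gamma\mathcal T=\mathcal T$, and $w\circ\phi\in\mathcal T$ for every $w\in\mathcal T$.

*Proof.* By regularity and (4.2), the spectra of $u_\sigma$ and $v_\sigma$ lie in $\Omega_\rho$ for $\sigma\in\Sigma_c$. By density the same holds for $\sigma\in\Sigma$. By Lemma A c), each $\Gamma e_\omega$ with $\omega\in\Omega_\rho\setminus\{0\}$ is one of the $u_\sigma$. It is bounded by Lemma 3.4, and $\Gamma1$ is constant. Hence

$$\Gamma w\in\mathcal T,\qquad(\Gamma w)\circ\phi\in\mathcal T \tag{4.7}$$

for every trigonometric polynomial $w\in\mathcal T$.

Now let $w\in\mathcal T$ be arbitrary. Convolve it with an approximate identity whose Fourier transforms have compact support. This produces trigonometric polynomials $w_n\in\mathcal T$ with $w_n\Rightarrow w$, so (4.7) holds for $w$.

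In the supremum norm, $\mathcal T$ is closed and $\|P\|\le\alpha$. Therefore the operator

$$L:=I-(1-\alpha^2)\Gamma=(\alpha^2I-P)(I-P)^{-1}$$

has spectral radius at most $\max_{|z|\le\alpha}|\alpha^2-z|/|1-z|=\alpha$. It follows that $\Gamma^{-1}=(1-\alpha^2)\sum_nL^n$ also preserves $\mathcal T$. Thus $\Gamma\mathcal T=\mathcal T$, and (4.7) completes the proof. □

**Proposition 4.3.** Let $\mathcal O$ be a nonempty open subset of $\mathcal D_b$ or of $\mathcal D$. Suppose that every $\rho\in\mathcal O$ has a continuous optimal feedback and a polynomial value function. Then these polynomials are quadratic. If $\mathcal O$ is open in $\mathcal D$, then moreover $\phi$ is affine and $Q$ is constant for each $\rho\in\mathcal O$.

*Proof.* Since $\kappa W\le V\le CW$, the polynomial $V$ has degree $p$, and its leading form $V^0$ is positive away from the origin. So $p$ is an even integer. Suppose that $p\ge4$, or that $\mathcal O$ is open in $\mathcal D$.

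Fix a density $\eta\in C_c^\infty$, and let $\mathcal Z$ be the real span of its derivatives of order $p-1$. In either case, $\rho+\varepsilon\sigma\in\mathcal O$ for $\sigma\in\mathcal Z$ and small $\varepsilon$. For $|\iota|=p-1$ we have

$$(\partial^\iota\eta)\star V=-\partial^\iota V^0+\text{const}.$$

The linear forms $\partial^\iota V^0$ span all linear forms. Otherwise they would all vanish at some $h\neq0$, and then $p!\,V^0(h)=\partial_h^pV^0=0$.

For $\sigma\in\mathcal Z$, the functions $u_\sigma$ and $v_\sigma$ are polynomials by (4.2). They have linear growth by Lemma 3.4, so they are affine. Thus the injective operator $\Gamma$ maps the space of affine functions into itself, and therefore onto itself. Consequently, for each $\lambda\in\mathbb R^k$ there is $\sigma\in\mathcal Z$ with $u_\sigma(y)=\lambda\cdot y+\text{const}$. Since $v_\sigma=u_\sigma\circ\phi$ is affine, so is $\phi$. This holds for every $\rho\in\mathcal O$.

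With this $\sigma$ and $\rho_n=\rho+\varepsilon_n\sigma$, formula (4.3) gives

$$\lambda\cdot(\phi_n(x)-\phi(x))/\varepsilon_n\to-\lambda^\top BQ(x)^{-1}B^\top\lambda,\qquad x\in X_0.$$

The left side is affine in $x$, so the limit agrees on $X_0$ with an affine function. That function is nonpositive on a dense set, hence constant. As $B^\top$ is onto, $Q$ is constant.

Finally, $c$ is convex in $a$ and $\phi$ is onto, so $B^\top\nabla^2U(y)B\le Q$ for all $y$. Hence $U(Ba)\le C(1+|a|^2)$. Together with $U\ge C^{-1}W$, this excludes $p\ge4$. □

## 5. ADAPTIVE POLICIES

A *Lipschitz family* of feedbacks is a continuous map $f:\mathbb R^N\times\mathbb R^k\to\mathbb R^m$ such that $f(\cdot,x)$ is locally Lipschitz for each $x$.

**Definition 5.1.** The model is *finite-dimensional on* $\mathcal O\subset\mathcal D$ if one of the following holds for some $N$.

a) There are a continuous map $S:\mathcal O\to\mathbb R^N$ and continuous feedbacks $f(\theta,\cdot)$, depending on $\theta$ in any way, such that $f(S(\rho),\cdot)$ is optimal for each $\rho\in\mathcal O$.

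b) Some Lipschitz family with $N$ parameters contains an optimal feedback for each $\rho\in\mathcal O$.

**Theorem 5.2.** Suppose that Assumption 3.1 holds, and let $b\in\mathbb R^k$. The following are equivalent.

a) The model is finite-dimensional on some nonempty open subset of $\mathcal D_b$.

b) The deterministic value function $V_{\delta_b}$ is a quadratic polynomial.

c) One continuous feedback is optimal for all laws with mean $b$ and finite $p$th moment.

**Theorem 5.3.** Suppose that Assumption 3.1 holds and $c(x,a)=q(x)+r(a)$. The model is finite-dimensional on some nonempty open subset of $\mathcal D$ if and only if $g$ is affine and $q,r$ are quadratic polynomials.

The next definition is modelled on the regulators of Åström and Wittenmark [2].

**Definition 5.4.** A policy is *self-tuning* in a Lipschitz family $f$ if $a_t=f(\theta_t,x_t)$, where $\theta_t$ is any measurable function of the history. It is *settled* under $\rho$ and an initial state $x$ if the sequence $(\theta_t,x_t)$ is tight and $\theta_{t+1}-\theta_t\to0$ in probability.

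**Theorem 5.5.** Suppose that Assumption 3.1 holds. Let $\mathcal D'=\mathcal D_b$, where $V_{\delta_b}$ is not quadratic. Alternatively, let $\mathcal D'=\mathcal D$, where $c=q+r$ and the model is not linear-quadratic.

For every Lipschitz family $f$ there is a residual set of $\rho\in\mathcal D'$ with the following property. Every policy $\pi$ that is self-tuning in $f$ and settled under $\rho$ and $x$ satisfies

$$\liminf_{t\to\infty}E_x^\pi\Phi_\rho(x_t,a_t)>0.$$

**Theorem 5.6.** Suppose that Assumption 3.1 holds with $k=m=1$, and that $V_{\delta_b}$ is not quadratic. Let $\mathcal O\subset\mathcal D_b$ be open. Suppose that each $\rho\in\mathcal O$ has a continuous optimal feedback $f_\rho$ whose closed loop satisfies

$$\liminf_{x\to+\infty}|\phi_\rho(x)|/x<1. \tag{5.1}$$

Then for all $\rho$ in a residual subset of $\mathcal O$, the feedback $f_\rho$ is optimal for no other law $\nu$ such that $\int e^{\varepsilon|s|}\nu(ds)<\infty$ for some $\varepsilon>0$.

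**Remark 5.7.** If $g$ is affine and $c$ is jointly convex and strictly convex in $a$, then $V_\rho$ is convex. The optimal feedback is then unique and continuous, so the continuity requirements above are automatic.

Condition (5.1) follows by Jensen's inequality from a drift condition $(\rho\star W)\circ\phi_\rho\le\beta_0W+b_0$ with $\beta_0<1$, of the kind imposed in [10]. Some restriction on $\theta_t$ is needed in Theorem 5.5, since the choice $\theta_t=a_t$ makes every policy self-tuning.

Theorem 5.2 rests on three lemmas. In all three, $\mathcal O$ is a nonempty open subset of $\mathcal D_b$ on which the model is finite-dimensional with $N$ parameters. By Lemma 3.5, each $\rho\in\mathcal O$ has a unique optimal feedback.

**Lemma 5.8.** For each $\rho\in\mathcal O$, the linear map $\sigma\mapsto B^\top\nabla u_\sigma$ has rank at most $N$ on $\Sigma$.

*Proof.* By density it is enough to consider $\Sigma_c$. Suppose that $\sigma_0,\ldots,\sigma_N\in\Sigma_c$ have linearly independent images. For small $\tau\in\mathbb R^{N+1}$, let $f_\tau$ be optimal for $\rho_\tau:=\rho+\sum\tau_l\sigma_l$.

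Since $\phi(X_0)$ is dense, the limits (4.3) corresponding to $\sigma_0,\ldots,\sigma_N$ are linearly independent functions on $X_0$. We can therefore select $N+1$ coordinates of the values of $f_\tau$ at points of $X_0$ so that the resulting vector $\Psi(\tau)\in\mathbb R^{N+1}$ has an invertible derivative at $\tau=0$. Differentiability at $0$, and continuity of $\Psi$ near $0$, follow from Proposition 4.1.

In case a) of Definition 5.1, the Borsuk–Ulam theorem gives arbitrarily small $\tau\ne0$ with $S(\rho_\tau)=S(\rho_{-\tau})$. Then $\Psi(\tau)=\Psi(-\tau)$, which contradicts invertibility of the derivative.

In case b), the range of $\Psi$ lies in a locally Lipschitz image of $\mathbb R^N$, so it is a null set. But a continuous map with an invertible derivative at a point covers a neighbourhood of the image of that point, by Brouwer's theorem. This is again a contradiction. □

**Lemma 5.9.** The sets $\Omega_\rho$, $\rho\in\mathcal O$, are finite and have bounded cardinality.

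*Proof.* Put $R_0:=\{0\}$ and $R_{i+1}:=\operatorname{im}B+AR_i$. By controllability, $R_k=\mathbb R^k$. We show by induction that there are numbers $N_i$ with

$$\operatorname{card}(\Omega_\rho\setminus R_i^\perp)\le N_i\qquad\text{for all }\rho\in\mathcal O. \tag{5.2}$$

The case $i=k$ is the lemma, and we may take $N_0=0$. Assume (5.2) and fix $\rho\in\mathcal O$.

*Step 1.* Let $\sigma\in\Sigma_c$. By (4.2), (5.2) and Lemma A b), $\operatorname{sp}v_\sigma$ has at most $2N_i$ points outside $R_i^\perp$. Let $Z$ be the union of these finite sets over $\sigma\in\Sigma_c$. For $\omega\in Z$, the $\sigma$ with $\omega\notin\operatorname{sp}v_\sigma$ form a proper subspace of $\Sigma_c$. A real vector space is not a finite union of proper subspaces, so $\operatorname{card}Z\le2N_i$. By density, $\operatorname{sp}v_\sigma\subset R_i^\perp\cup Z$ for all $\sigma\in\Sigma$.

Let $d$ be the dimension of the space of polynomials of degree at most $p$. By Lemma A c), removing a point of $Z$ from $\operatorname{sp}v_\sigma$ costs at most $d$ linear conditions on $\sigma$. Together with Lemma 5.8, this gives a subspace $\Sigma'\subset\Sigma$ of codimension at most $n:=N+2N_id$ on which

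$$B^\top\nabla u_\sigma=0,\qquad\operatorname{sp}v_\sigma\subset R_i^\perp.$$

*Step 2.* Let $\sigma\in\Sigma'$ and $u=u_\sigma$. Since $u$ is invariant under translations from $\operatorname{im}B$, we have $v_\sigma=u\circ A$. For $h\in R_i$, Lemma A d) gives $(\partial_{Ah}^ju)\circ A=\partial_h^jv_\sigma=0$ for some $j$. The function $\partial_{Ah}^ju$ is also invariant under $\operatorname{im}B$, and $\operatorname{im}A+\operatorname{im}B=\mathbb R^k$. Hence $\partial_{Ah}^ju=0$. We conclude that

$$\operatorname{sp}u\subset R_{i+1}^\perp. \tag{5.3}$$

Put $P_0w:=\alpha\rho\star(w\circ A)$. Then $u=\alpha\sigma\star V+P_0u$, and $P_0^ku$ is constant because $A^k=0$. Thus

$$u=\alpha\sum_{j=0}^{k-1}P_0^j(\sigma\star V)+\text{const}. \tag{5.4}$$

*Step 3.* Define the *height* of $\omega$ as the least $j\ge0$ with $(A^\top)^j\omega=0$. Suppose that $\Omega_\rho\setminus R_{i+1}^\perp$ has more than $kn$ points. Then some $n+1$ of them, say $\omega_0,\ldots,\omega_n$, have the same height, and this height is positive.

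Since $A^\top$ lowers positive heights, $(A^\top)^j\omega_l\ne\omega_{l'}$ for all $j\ge1$ and all $l,l'$. Choose disjoint closed balls $O_l$ centred at $\omega_l$, missing $R_{i+1}^\perp$, and so small that $(A^\top)^jO_l\cap O_{l'}=\emptyset$ for all $j\ge1$.

Take Schwartz functions $\sigma_l$ with $\tilde\sigma_l(\omega_l)\ne0$ and with $\tilde\sigma_l$ supported in $O_l$. They belong to $\Sigma$, because $\tilde\sigma_l$ vanishes near $0$. Some nontrivial combination $\sigma=\sum z_l\sigma_l$ belongs to $\Sigma'$.

By Lemma A e), only the term $j=0$ of (5.4) has spectrum in the balls $O_l$. By Lemma A a), $\omega_l\in\operatorname{sp}u_\sigma$ whenever $z_l\ne0$. This contradicts (5.3). So (5.2) holds for $i+1$ with $N_{i+1}=kn$. □

**Lemma 5.10.** $V_\rho$ is a polynomial for each $\rho\in\mathcal O$.

*Proof.* *Step 1.* Let $\mathcal O'$ be the subset of $\mathcal O$ on which $\operatorname{card}\Omega_\rho$ is maximal. By Lemma A b), $\mathcal O'$ is open. Moreover, as $\rho'\to\rho\in\mathcal O'$, each $\omega\in\Omega_\rho$ is approached by exactly one $\omega'\in\Omega_{\rho'}$. In particular, every density in $\mathcal O'$ is regular.

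By Proposition 4.2, $e_\omega\circ\phi$ is a trigonometric polynomial with spectrum in $\Omega_\rho$. It has modulus one. Lemma A f) and the continuity of $\phi$ give, for all $\rho\in\mathcal O'$ and $\omega\in\Omega_\rho$,

$$\omega\cdot\phi(x)=\omega^*\cdot x+\text{const},\qquad\omega^*\in\Omega_\rho. \tag{5.5}$$

As $\phi$ is onto, $\omega\ne0$ implies $\omega^*\ne0$.

Let $He_\omega$ and $H'e_{\omega'}$ be the components of $V_\rho$ and $V_{\rho'}$ described in Lemma A c). For $\rho'$ near $\rho$, both are obtained by convolution with the same function. Hence $H'\to H$, and $\deg H'\ge\deg H$ near $\rho$. Fix $\rho\in\mathcal O'$ that maximizes the sum of the degrees of its components. Then $\deg H'=\deg H$ for all $\rho'$ near $\rho$.

*Step 2.* Suppose that $\omega\in\Omega_\rho\setminus\{0\}$. By Proposition 4.2 and Lemma A c), there is $\sigma\in\Sigma$ with

$$u_\sigma(y)=\cos(\omega\cdot y)+\text{const}.$$

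The map $\sigma\mapsto u_\sigma$ has finite rank, because $V$ is an exponential polynomial. By density, and by taking real parts, we may assume that $\sigma\in\Sigma_c$.

Let $H_\varepsilon e_{\omega_\varepsilon}$ be the component of $V_{\rho+\varepsilon\sigma}$ near $\omega$, and put $\delta:=\omega_\varepsilon-\omega$. We claim that $\delta=o(\varepsilon)$ as $\varepsilon\downarrow0$. Since $v_\sigma$ is bounded, its component at $\omega$ is $ze_\omega$ with a constant $z$. By (4.2),

$$H_\varepsilon e_\delta=H+\varepsilon z+o(\varepsilon)$$

locally uniformly with all derivatives. Let $j=\deg H=\deg H_\varepsilon$. The operator $(\partial_h-i\delta\cdot h)^{j+1}$ annihilates the left side. Applying it, we get

$$0=-i(j+1)(\delta\cdot h)\,\partial_h^jH+O(|\delta|^2)+o(\varepsilon).$$

The constant $\partial_h^jH$ is nonzero for all $h$ in a suitable basis. Since $\delta\to0$, the claim follows.

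*Step 3.* By (5.5), the functions $(\omega_\varepsilon\cdot\phi_\varepsilon-\omega\cdot\phi)/\varepsilon$ are affine. By Step 2 and (4.3), they converge on $X_0$ to

$$\big(\omega^\top BQ(x)^{-1}B^\top\omega\big)\,\sin(\omega\cdot\phi(x)).$$

This expression therefore agrees on $X_0$ with an affine function. If $B^\top\omega\ne0$, its first factor is positive. Its sign then alternates across an infinite sequence of parallel slabs, which is impossible for an affine function.

Thus $B^\top\omega=0$, and so $\omega\cdot\phi(x)=\omega\cdot Ax$. By (5.5), $A^\top$ maps $\Omega_\rho\setminus\{0\}$ into itself. Since $A$ is nilpotent, this set is empty. The maximal cardinality is therefore one, and $\Omega_{\rho'}=\{0\}$ for all $\rho'\in\mathcal O$. □

**Proof of Theorem 5.2.** Assume a). By Lemma 5.10 and Proposition 4.3, $V_\rho$ is quadratic for $\rho\in\mathcal O$. Proposition 3.3 c) gives b). The same proposition shows that b) implies c), and c) clearly implies a). □

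**Proof of Theorem 5.3.** If $g$ is affine and $q,r$ are quadratic, then the optimal feedback is affine in the state and in the mean of $\xi_t$. This is the classical theorem [15, 19, 20].

Conversely, let the model be finite-dimensional on a nonempty open set $\mathcal O\subset\mathcal D$. Apply Theorem 5.2 to each nonempty set $\mathcal O\cap\mathcal D_b$. With Proposition 3.3 c), it shows that $V_\rho$ is quadratic for all $\rho\in\mathcal O$. Fix such a $\rho$. By Proposition 4.3, $\phi$ is affine and $Q$ is constant. Hence

$$\nabla^2r(f(x))=Q-B^\top\nabla^2U\,B$$

does not depend on $x$.

The second component of $\Lambda$ is $\nabla r(a)$, so $\nabla^2r$ is invertible everywhere. By convexity, $\nabla r$ is injective. In the first-order condition

$$\nabla r(f(x))=-B^\top\nabla U(\phi(x)),$$

the right side is an affine map onto $\mathbb R^m$, because $\nabla^2U$ is positive definite. It follows that $f$ is onto. So $\nabla^2r$ is constant, $r$ is quadratic, and $f$ is affine. Finally, $g=\phi-Bf$ is affine and $q=V-r\circ f-U\circ\phi$ is quadratic. □

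**Proof of Theorem 5.5.** Let $\mathcal M_n$ be the set of $\rho\in\mathcal D'$ for which $f(\theta,\cdot)$ is optimal for some $|\theta|\le n$. By Proposition 4.1 a), $\Phi_\rho(x,a)$ is jointly continuous in $(\rho,x,a)$, so $\mathcal M_n$ is closed. By Theorem 5.2 or Theorem 5.3, it has empty interior. The complement of $\bigcup_n\mathcal M_n$ is therefore residual.

Take $\rho$ in this complement, and suppose that a settled policy has $E_x^\pi\Phi_\rho(x_t,a_t)\to0$ along a subsequence. Put $y_t:=G(x_t,a_t)=x_{t+1}-\xi_t$. By tightness we may assume that $(\theta_{t-1},y_{t-1})$ converges in law to some $(\theta,y)$ along this subsequence.

The vector $\xi_{t-1}$ is independent of $(\theta_{t-1},y_{t-1})$, and $\theta_t-\theta_{t-1}\to0$ in probability. Hence $(\theta_t,x_t)$ converges in law to $(\theta,y+\xi)$, where $\xi$ has density $\rho$ and is independent of $(\theta,y)$. Since $\Phi_\rho$ is continuous and nonnegative,

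$$E\,\Phi_\rho\big(y+\xi,f(\theta,y+\xi)\big)=0.$$

As $\rho>0$ everywhere, some value of $\theta$ satisfies $\Phi_\rho(z,f(\theta,z))=0$ for all $z$. Then $\rho\in\bigcup_n\mathcal M_n$, a contradiction. □

**Proof of Theorem 5.6.** We use the following case of the theorem of [7]. Let $w\not\equiv0$ be a bounded continuous real function with no spectrum in $(-\lambda,\lambda)$, and let $s(x)$ be its number of sign changes on $(0,x]$. Then

$$\liminf_{x\to\infty}s(x)/x\ge\lambda/\pi. \tag{5.6}$$

The densities in $\mathcal O$ with polynomial $V_\rho$ form a relatively closed set. By Propositions 4.3 and 3.3 c), this set has empty interior. It is thus enough to consider a regular $\rho\in\mathcal O$ with $\Omega_\rho\ne\{0\}$.

We first show that $\Omega_\rho$ has an accumulation point. Suppose not, and let $\lambda$ be its least positive element. By Proposition 4.2, $\cos(\lambda\phi)$ has spectrum in $\Omega_\rho$. Its component at $0$ is a real constant $z$, and $w:=\cos(\lambda\phi)-z$ has no spectrum in $(-\lambda,\lambda)$. Since $\phi$ is a homeomorphism of the line, $w\not\equiv0$ and

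$$s(x)\le\lambda|\phi(x)-\phi(0)|/\pi+2.$$

By (5.1), this contradicts (5.6).

Now let $f_\rho$ be optimal for $\nu$. Put $\chi:=\phi^{-1}$ and $\bar c(x,y):=c(x,(y-g(x))/B)$. Each $y$ minimizes $\bar c(\chi(y),\cdot)+U_\nu(\cdot)$. Hence, for all $y,y'$,

$$\bar c(\chi(y),y)-\bar c(\chi(y),y')\le U_\nu(y')-U_\nu(y)\le\bar c(\chi(y'),y)-\bar c(\chi(y'),y').$$

It follows that $U_\nu'(y)=-\partial_2\bar c(\chi(y),y)=U_\rho'(y)$. So $U_\nu-U_\rho$ is constant. By (3.2), $V_\nu-V_\rho$ is constant, and therefore so is $(\nu-\rho)\star V_\rho$.

By Lemma A a), $\tilde\nu=\tilde\rho$ on $\Omega_\rho$. Both functions are real-analytic, and $\Omega_\rho$ has an accumulation point. Hence $\nu=\rho$. □

## 6. EXAMPLES

In all the examples $k=m=1$.

**Example 6.1 (quartic regulator).** Let $x_{t+1}=x_t+a_t+\xi_t$ and $c=x^4+a^2$. Assumption 3.1 holds with $p=4$, so no value function is quadratic. The model is convex. Comparison with the action $a=-x$ gives $U(\phi(x))\le x^2+U(0)$, whence $\phi(x)=O(|x|^{1/2})$. Theorems 5.5 and 5.6 thus apply on all of $\mathcal D_b$, for every $b$.

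**Example 6.2 (known mean).** Let $B=1$, $g(x)=(2x+\sin x)/3$, and

$$c=x^2-\tfrac{\alpha}{1+\alpha}g(x)^2+a^2.$$

Then $V_{\delta_0}(x)=x^2$, as in the constructions of [11, 13]. The nonlinear feedback $-\frac{\alpha}{1+\alpha}g$ is optimal for every centred law with finite variance. Yet by Theorem 5.3, no finite set of parameters suffices once the mean is unknown.

**Example 6.3 (condition (5.1) is needed).** Let $\alpha=1/3$, $x_{t+1}=2x_t+a_t+\xi_t$, and $c=x^2+1+\cos x+a^2$. For a centred law $\mu$ with finite variance, $V_\mu=3x^2+w$. Here $w$ is the $2\pi$-periodic fixed point of the contraction

$$w(x)=1+\cos x+\operatorname{Var}\xi_0+\min_y\{2(y-x)^2+\tfrac13(\mu\star w)(y)\}.$$

The model is convex and $w$ is not constant. The optimal feedback depends only on the law of $\xi_0$ modulo $2\pi$, so it does not determine the density. In this model $\phi(x)/x\to1$.

**Example 6.4 (outside Assumption 3.1).** If $g=0$ and $c=q+r$, a constant action is optimal whatever $q$ and $r$ are. Here Assumption 3.1 c) fails.

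For a less degenerate exception, similar to the exponential utility models of [4], take the system and discount factor of Example 6.3 with

$$c=e^x-x+e^{-a}+a.$$

Put $M:=Ee^{\xi_0}$, and let $K>0$ solve $K=1+2\sqrt{KM/3}$. Then $Ke^x-3x+\text{const}$ solves (3.2), with minimizer $-x-\frac12\log(KM/3)$. The proof of Proposition 3.3 b), with $W=e^x-x$, shows that this feedback is optimal. So the single statistic $M$ suffices. In this model the growth bound fails, and $\Lambda$ maps only onto a half-plane.

**Example 6.5 (the queue of [10]).** The process

$$x_{t+1}=(x_t+a_t-\xi_t)^+,\qquad a_t\in[a_-,a_+]\subset(0,\infty),\quad \xi_t\ge0,$$

is not of the form (1.1), but it can be treated directly. Let $c=x+r(a)$, where $r$ is $C^1$ and strictly convex, $r'(a_-)\le-1/(1-\alpha)$, and $r'(a_+)\ge0$. We claim that *two interarrival densities that agree on $[0,a_+]$ and have the same optimal feedback coincide*.

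Value iteration shows that $V$ is convex and $1\le V'\le1/(1-\alpha)$. The function $U(y):=\alpha EV((y-\xi_0)^+)$ has the continuous derivative

$$U'(y)=\alpha\int_0^yV'(y-s)\rho(s)\,ds\in[0,\alpha/(1-\alpha)].$$

Hence the optimal feedback $f$ is unique and continuous, and

$$U'(x+f(x))=-r'(f(x)),\qquad V'(x)=1-r'(f(x)).$$

So $f$ determines $V'$ on $[0,\infty)$ and $U'$ on $[a_+,\infty)$. For the two densities in the claim, $\int_0^yV'(y-s)(\rho_1-\rho_2)(s)\,ds$ therefore vanishes for all $y\ge0$. The Laplace transform of $V'$ is positive, so $\rho_1=\rho_2$ almost everywhere.

## 7. CONCLUDING REMARKS

Within the class studied here there is no middle ground between certainty equivalence and nonparametric estimation. Once the mean is given, a continuous optimal feedback requires either no further statistic of the noise or infinitely many. In particular, adding the variance or any finite number of moments or quantiles never restores exact optimality on an open set of densities.

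Three questions remain open. First, complete identification is proved only in dimension one. In higher dimensions a decoupled system sees only marginal laws, so an indecomposability hypothesis would be needed. Second, our results concern continuous feedbacks, which is a real restriction for nonconvex models. Third, Theorem 5.5 gives a positive limiting discrepancy but does not say how fast it can decrease with the number of parameters.

## APPENDIX

**Lemma A.** Let $v\in\mathcal C_W$.

a) Let $\sigma$ be a Schwartz function, or a signed measure with all moments finite. Then

$$\operatorname{sp}v\cap\{\tilde\sigma\ne0\}\subset\operatorname{sp}(\sigma\star v)\subset\operatorname{sp}v\cap\operatorname{supp}\tilde\sigma.$$

If $v>0$, then $0\in\operatorname{sp}v$.

b) If $v_n\to v$ as tempered distributions, then each open set that meets $\operatorname{sp}v$ meets $\operatorname{sp}v_n$ for all large $n$.

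c) Suppose that $\omega$ is not an accumulation point of $\operatorname{sp}v$. Let $\eta$ be a Schwartz function such that $\tilde\eta=1$ near $\omega$ and $\operatorname{supp}\tilde\eta$ misses $\operatorname{sp}v\setminus\{\omega\}$. Then $\eta\star v=He_\omega$ with a polynomial $H$; this is the *component* of $v$ at $\omega$. It vanishes if and only if $\omega\notin\operatorname{sp}v$. If $v=O(1+|x|^j)$, then $\deg H\le j$. A function with finite spectrum is the sum of its components. If $\omega\ne0$ and $H\ne0$, then $\sigma\star v=e_\omega$ for some $\sigma\in\Sigma$.

d) $\operatorname{sp}v\subset h^\perp$ if and only if $\partial_h^jv=0$ for some $j$.

e) If $\operatorname{sp}v$ is compact, then $\operatorname{sp}(v\circ A)\subset A^\top\operatorname{sp}v$.

f) A trigonometric polynomial of modulus one is a constant multiple of some $e_\omega$.

*Proof.* a) The Fourier transform of $\sigma\star v$ is $\tilde\sigma\hat v$, which gives the inclusions. If $0\notin\operatorname{sp}v$, take $\sigma=|\eta|^2\not\equiv0$ with $\tilde\eta$ supported close to $0$. Then $\sigma\star v=0$, which is impossible when $v>0$.

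b) Distributions that vanish on a fixed open set have limits that vanish there.

c) A distribution supported at one point is a finite combination of derivatives of the point mass [12, Section 2.3]. Convolution with $\eta$ preserves the growth order. For the last assertion, choose $\tilde\eta$ vanishing near $0$, and let $x^\iota$ be a monomial of top degree in $H$. The operator $(\nabla-i\omega)^\iota$ turns $He_\omega$ into a nonzero multiple of $e_\omega$. Moving this operator onto $\eta$ does not enlarge $\operatorname{supp}\tilde\eta$, so the resulting function lies in $\Sigma$.

d) A tempered distribution has finite order. If it is supported in $h^\perp$, it is therefore annihilated by a power of $h\cdot\omega$ [12, Section 2.3]. The converse is immediate.

e) Up to a constant factor, $v(x)$ is the value of $\hat v$ on the function $\omega\mapsto e^{i\omega\cdot x}$. So the Fourier transform of $v\circ A$ is the image of $\hat v$ under $A^\top$.

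f) Order the frequencies lexicographically. If the largest and the smallest differ, their difference occurs with a nonzero coefficient in the squared modulus, which is then not constant. □
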